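\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Px}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathcal{M}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\Data}{\mathbb{S}}
\newcommand{\target}{f^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathrm{er}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Maj}{\mathrm{Majority}}
\newcommand{\ind}{\mathbf{1}}

\title{A Counting Proof of the Optimal Sample Complexity\\ of PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, elementary proof of Hanneke's theorem that
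$O((d+\log(1/\delta))/\eps)$ examples suffice for realizable PAC learning of a
class of VC dimension $d$. The learner fits a consistent classifier to every
prefix of the sample and takes a majority vote. The analysis consists of one
counting argument, based on Sauer's lemma, and one inequality of the form
$M \le c\sqrt{M}$. The same counting argument also shows in a few lines that
Hanneke's original algorithm is optimal.
\end{abstract}

\section{Introduction}

In probably approximately correct (\emph{PAC}) learning \citep{valiant84}, a
learner sees independent random examples labeled by an unknown member of a known
class. It must output a classifier whose error rate exceeds $\eps$ with
probability at most $\delta$, whatever the target and the distribution may be.
The least number of examples that makes this possible is the \emph{sample
complexity}. After a logarithmic gap had stood for a quarter of a century,
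\citet{hanneke16}, building on \citet{simon15}, determined this number up to
constant factors.

Several other proofs have appeared since. The shortest ones start from a
substantial learning guarantee, either the classical bound for consistent
classifiers or a sharp leave-one-out bound, and add a further probabilistic
argument to it.

The proof given here needs neither guarantee. Its starting point is that a crude
estimate, with a square root where the classical bound has a logarithm, is
already enough, and that this estimate follows from a direct count. We apply it
to the majority vote of consistent classifiers trained on all prefixes of the
sample, a learner that to our knowledge was not previously known to be optimal.
The resulting proof takes about a page. It uses no Chernoff bound, martingale,
or graph orientation, and its only induction is the one that proves Sauer's lemma.

\section{Notation}

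Let $\X$ be a measurable space. A \emph{classifier} is a measurable map
$\X\to\{-1,+1\}$. Let $\C$ be a set of at least three classifiers. A sequence of
$r$ points is \emph{shattered} if $\C$ labels it in all $2^r$ ways, and the
\emph{VC dimension} $d$ is the greatest length of a shattered sequence
\citep{vc71}. Necessarily $d\ge1$, and we assume $d<\infty$.

Given a distribution $\Px$ on $\X$ and a target $\target\in\C$, let
$X_1,X_2,\ldots$ be independent with law $\Px$, and let $\Data_{1:m}$ be the
sequence of pairs $(X_i,\target(X_i))$ for $i\le m$. The \emph{error region} and
\emph{error rate} of a classifier $h$ are
\[
\ER(h)=\{x: h(x)\ne\target(x)\},\qquad \er(h)=\Px(\ER(h)).
\]
A \emph{learning algorithm} maps finite labeled sequences to classifiers, which
may lie outside $\C$.

\begin{definition}
For $\eps,\delta\in(0,1)$, the sample complexity $\SC(\eps,\delta)$ is the least
$m$ such that some learning algorithm has the following property: for all $\Px$
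and all $\target\in\C$, its output $\hat h$ on $\Data_{1:m}$ satisfies
$\er(\hat h)\le\eps$ with probability at least $1-\delta$.
\end{definition}

We write $\|Y\|_k=(\E|Y|^k)^{1/k}$ and $\Log(z)=\max\{\ln z,1\}$. The pointwise
majority vote of a list of classifiers is denoted $\Maj(\cdot)$, with any fixed
rule for ties. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. As
usual in this subject, we assume that the events and functions considered are
measurable. It is enough that the base learner $L$ below be jointly measurable
in its training data and the test point.

\section{Background}
\label{sec:background}

For $\eps\le1/8$ and $\delta\le1/100$, the lower bounds of \citet{blumer89} and
\citet{ehrenfeucht89} give
\begin{equation}
\label{eq:lower}
\SC(\eps,\delta)=\Omega\left(\frac1\eps\left(d+\Log\frac1\delta\right)\right).
\end{equation}
In the other direction, \citet{vapnik82} and \citet{blumer89} showed that
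returning any member of $\C$ consistent with the data yields
\begin{equation}
\label{eq:classical}
\SC(\eps,\delta)=O\left(\frac1\eps\left(d\,\Log\frac1\eps+\Log\frac1\delta\right)\right).
\end{equation}

\citet{simon15} nearly removed the factor $\Log(1/\eps)$ by voting. His idea,
which has a precursor in \citet{hanneke09}, was to apply \eqref{eq:classical} to
one voter \emph{inside the error region of the earlier ones}. \citet{hanneke16}
removed the factor entirely, with a vote over recursively constructed
subsamples. Each step of his induction combines \eqref{eq:classical} under a
conditional distribution, a Chernoff bound on the number of examples in the
region, a division of the failure probability, and a lemma for absorbing
logarithms. \citet{larsen23} extended that analysis to bagging.

The simplest proofs we know of are the following two.
\begin{itemize}
\item \citet{acsz23} take a vote of one-inclusion graph predictors trained on
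prefixes of the sample. They start from the leave-one-out bound of
\citet{hlw94}, which rests on an edge density theorem and an orientation
argument. They then apply two martingale concentration arguments, one backward
in time and one forward. \citet{mqz26} extend this route to agnostic learning,
and \citet{hs26} combine prefixes with bagging in the adversarially robust
setting.
\item \citet{rz26} show that a vote of three consistent classifiers trained on
disjoint samples is optimal. This was conjectured, and proved in expectation, by
\citet{ahlz24}. The proof applies the classical bound under a conditional
distribution, to control the level sets of the probability of an error at one
point given errors at several others. It then bounds the $q$th moment of the
overlap of two error regions through a $q$-step recursion for a logarithmically
weighted potential.
\end{itemize}

The present proof borrows from these works. Lemma~\ref{lem:count} is a weakened
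moment form of Simon's estimate. Passing through moments and Markov's inequality
follows \citet{rz26}, and grouping points by how often they are misclassified
appears in \citet{ahlz24}. The proof of Lemma~\ref{lem:count} is a variant of the
ghost sample argument of \citet{vc71}. Its first step, which expresses a moment
as an expected number of held-out sets, can be found for instance in
\citet[Lemma 4.3]{hk26}.

Voting over prefixes is also an old device \citep[e.g.,][]{fs99}, but it does a
different job here than in \citet{acsz23}. There, each voter already has optimal
expected error, and the vote improves the confidence. Here, each voter may be
suboptimal by a logarithmic factor, and the vote removes that factor. Simon's
vote over three nested prefixes is known not to do so \citep{ahlz24}. What is
new is the direct count behind Lemma~\ref{lem:count}, and the self-bounding
argument showing that a vote over \emph{all} prefixes is optimal.

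\section{Main Result}

We first explain the idea, then state the theorem and prove it.

\subsection{Sketch of the Approach}

Let $k$ be about $d+\ln(1/\delta)$, and measure random quantities in the norm
$\|\cdot\|_k$. Suppose a region of mass $a$ is chosen first, and a classifier is
then fitted to $n$ fresh examples. A counting argument shows that its errors
within the region have mass $O(\sqrt{ka/n})$. For $a=1$ this is a poor bound.
However, the fixed point of $a\mapsto\sqrt{ka/n}$ is $k/n$, which is the optimal
rate. We therefore look for a way to bound the error of a vote in terms of
itself.

Prefixes provide one. Train a classifier $h_t$ on the first $t$ examples, for
each $t\le m$. A point that is eventually misclassified $2u$ times must first be
misclassified $u$ times, and then $u$ more times. The set of points with at
least $u$ mistakes by time $s$ depends only on the first $s$ examples, so the
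later examples are fresh for it. Thus the mass $F(2u)$ of the points with at
least $2u$ mistakes is bounded in terms of $\sqrt{F(u)}$. After weighting by
$u^4$ and taking the supremum over $u$, the same quantity appears on both sides,
and we solve for it.

\subsection{Formal Details}

Let $L$ be any \emph{consistent learner}: given a finite sequence labeled by a
member of $\C$, it returns a member of $\C$ that agrees with all of the labels.
Our algorithm is the following.

\begin{center}
\fbox{\parbox{0.85\textwidth}{
\textbf{Prefix vote.} Given $\Data_{1:m}$, return
$\Maj\big(L(\Data_{1:1}),L(\Data_{1:2}),\ldots,L(\Data_{1:m})\big)$.
}}
\end{center}

The theorem of \citet{hanneke16} also asserts that one particular algorithm is
optimal, and we will recover that assertion too. His algorithm returns the
majority vote of $L$ applied to each member of a list
$\alg(\Data_{1:m};\emptyset)$ of subsamples, defined as follows, with $\cup$
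denoting concatenation. If $|S|\le3$, the list $\alg(S;T)$ has the single entry
$S\cup T$. Otherwise, cut $S$ into consecutive blocks $S_0,S_1,S_2,S_3$, the last
three of length $\lfloor|S|/4\rfloor$, and set
\begin{equation}
\label{eq:hanneke}
\alg(S;T)=\alg(S_0;S_2\cup S_3\cup T)\cup\alg(S_0;S_1\cup S_3\cup T)
\cup\alg(S_0;S_1\cup S_2\cup T).
\end{equation}

\begin{theorem}
\label{thm:main}
\[
\SC(\eps,\delta)=O\left(\frac1\eps\left(d+\Log\frac1\delta\right)\right).
\]
More precisely, fix any $L$, $\Px$, $\target\in\C$, $m\ge1$ and
$\delta\in(0,1)$. Let $\hat h$ be the output on $\Data_{1:m}$ of either
\textup{(a)} the prefix vote or \textup{(b)} Hanneke's algorithm. Then, with
probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\er(\hat h)\le\frac{10^6}{m}\left(d+\ln\frac1\delta\right).
\end{equation}
\end{theorem}

Either of (a) and (b) alone gives the bound on $\SC(\eps,\delta)$, and neither
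proof uses the other. In view of \eqref{eq:lower}, the bound is sharp.

\begin{corollary}
For $\eps\le1/8$ and $\delta\le1/100$,
\[
\SC(\eps,\delta)=\Theta\left(\frac1\eps\left(d+\Log\frac1\delta\right)\right).
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

The only fact we use about $\C$ is Sauer's lemma: $\C$ labels any sequence of
$r$ points in at most $\sum_{i=0}^{d}\binom ri$ ways. A proof is included in
Appendix~\ref{app:sauer}.

\begin{lemma}
\label{lem:count}
Let $k\ge d$ and $n\ge0$ be integers. Let $Z_1,\ldots,Z_n$ be independent with
law $\Px$, and let $W$ be a random variable independent of them. Suppose that
the set $A\subseteq\X$ is a function of $W$, and that the classifier $g\in\C$ is
a function of $(W,Z_1,\ldots,Z_n)$ that always agrees with $\target$ on
$Z_1,\ldots,Z_n$. Then
\[
\big\|\Px(A\cap\ER(g))\big\|_k\le2\sqrt{\frac{k\,\|\Px(A)\|_k}{n+1}}.
\]
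\end{lemma}

\begin{proof}
First fix the value of $W$, and with it the set $A$. Extend the sample to
$N=n+2k$ independent points $Z_1,\ldots,Z_N$ with law $\Px$, and let
$J=\{i\le N:Z_i\in A\}$. For each set $I$ of $2k$ indices, let $g_I$ be the value
of $g$ computed from the $n$ points with indices outside $I$, taken in order.
Call $I$ \emph{bad} if $Z_i\in A\cap\ER(g_I)$ for every $i\in I$. The $2k$
held-out points are independent of $g_I$, so each $I$ is bad with the same
probability
\[
p=\E\left[\Px(A\cap\ER(g))^{2k}\right].
\]

Since $g_I$ is correct at every index outside $I$, a bad set satisfies
\[
I=\{i\in J: g_I(Z_i)\ne\target(Z_i)\}.
\]
Hence distinct bad sets give distinct labelings of $(Z_i)_{i\in J}$ by members of
$\C$. If $|J|<2k$, there are no bad sets. Otherwise, by Sauer's lemma, there are
at most $\sum_{i=0}^{k}\binom{|J|}{i}\le2^k\binom{|J|}{k}$ of them, where the
inequality holds because each subset of $J$ of size at most $k$ lies in one of
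size $k$. Any $k$ given indices all belong to $J$ with probability $\Px(A)^k$, so
taking expectations gives
\[
\binom{N}{2k}\,p\le2^k\binom Nk\Px(A)^k,
\qquad\text{that is,}\qquad
p\le\big(2\Px(A)\big)^k\prod_{i=1}^k\frac{k+i}{n+i}
\le\left(\frac{4k\,\Px(A)}{n+1}\right)^k.
\]
Now average over $W$, take $2k$th roots, and use $\|\cdot\|_k\le\|\cdot\|_{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $k=\lfloor d+\ln(1/\delta)\rfloor$, so that $k\ge d$ and $e^{-k}\le\delta$.
Write $h_t=L(\Data_{1:t})$. For $1\le s\le m$ and real $u>0$, define
\[
A_s(u)=\{x:\text{at least $u$ of $h_1,\ldots,h_s$ err at $x$}\},
\qquad F(u)=\big\|\Px(A_m(u))\big\|_k .
\]

Take $x\in A_m(2u)$. List the times $t$ at which $h_t$ errs at $x$, and discard
the first $\lceil u\rceil-1$ of them. At least $u$ times remain, and they form at
least $u^2/2$ pairs $s\le t$. Each such pair has $x\in A_s(u)\cap\ER(h_t)$.
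Integrating over $x$, we obtain
\[
\frac{u^2}{2}\,\Px(A_m(2u))\le\sum_{1\le s\le t\le m}\Px\big(A_s(u)\cap\ER(h_t)\big).
\]
The set $A_s(u)$ is a function of $W=(X_1,\ldots,X_s)$ and is contained in
$A_m(u)$, while $h_t$ is correct on the $t-s$ further points
$X_{s+1},\ldots,X_t$. So the triangle inequality, Lemma~\ref{lem:count}, and
$\sum_{j=1}^m j^{-1/2}\le2\sqrt m$ give
\[
\frac{u^2}{2}\,F(2u)\le\sum_{1\le s\le t\le m}2\sqrt{\frac{kF(u)}{t-s+1}}
\le4\sqrt{km^3F(u)}.
\]
Multiplying by $32u^2$ turns this into
\begin{equation}
\label{eq:self}
(2u)^4F(2u)\le2^7\sqrt{km^3\cdot u^4F(u)}.
\end{equation}
Let $M=\sup_{u>0}u^4F(u)$, which is finite because $F\le1$ and $F(u)=0$ for
$u>m$. Taking suprema in \eqref{eq:self} yields $M\le2^7\sqrt{km^3M}$, and hence
$M\le2^{14}km^3$.

The vote $\hat h$ can err only on $A_m(m/2)$. Therefore
\begin{equation}
\label{eq:moment}
\|\er(\hat h)\|_k\le F(m/2)\le\frac{16M}{m^4}\le\frac{2^{18}k}{m}.
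\end{equation}
By Markov's inequality applied to $\er(\hat h)^k$, the probability that
$\er(\hat h)>2^{18}ek/m$ is at most $e^{-k}\le\delta$. As $2^{18}e<10^6$, this
proves \eqref{eq:main}. It follows that
$\SC(\eps,\delta)\le\lceil10^6(d+\ln(1/\delta))/\eps\rceil$.
\end{proof}

The sample complexity bound is now proved. For the claim about Hanneke's
algorithm, we keep his observation about how the three sublists vote, and
Lemma~\ref{lem:count} replaces all of the probabilistic estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Keep the same $k$. For a fixed finite sequence $T$ labeled by $\target$, let $B$
be the set of points misclassified by at least half of the voters $L(S')$,
$S'\in\alg(\Data_{1:m};T)$. We show by induction on $m$ that
$\|\Px(B)\|_k\le ck/m$ for every such $T$, where $c=96^2$. This is trivial for
$m\le3$.

Let $m\ge4$. The three sublists in \eqref{eq:hanneke} have equal length. Let
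$v_i(x)$ be the fraction of voters from the $i$th sublist that err at $x$, and
let $B_i=\{x:v_i(x)\ge1/2\}$. Since $m/4\le|S_0|<m$, the inductive hypothesis,
applied conditionally on $S_1,S_2,S_3$, gives $\|\Px(B_i)\|_k\le4ck/m$. At a
point of $B$ we have $v_1+v_2+v_3\ge3/2$, so some $v_i$ is at least $1/2$, and
the other two sum to at least $1/2$. Thus
\[
\ind_B\le2\sum_{i\ne j}\ind_{B_i}v_j ,
\]
where the sum has six terms. The integral of $\ind_{B_i}v_j$ is the average of
$\Px(B_i\cap\ER(g))$ over the voters $g$ from the $j$th sublist. The set $B_i$ is
a function of the data outside $S_i$. Each such $g$ is correct on $S_i$, because
every subsample produced by $\alg$ contains the second argument of $\alg$. As
$|S_i|+1\ge m/4$, the triangle inequality and Lemma~\ref{lem:count} give
\[
\|\Px(B)\|_k\le2\cdot6\cdot2\sqrt{\frac{k\cdot4ck/m}{m/4}}
=\frac{96\sqrt c\,k}{m}=\frac{ck}{m}.
\]
This completes the induction. For $T=\emptyset$ we have $\ER(\hat h)\subseteq B$.
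Since $c<2^{18}$, Markov's inequality gives \eqref{eq:main} just as it did after
\eqref{eq:moment}.
\end{proof}

\section{Remarks}

The prefix vote does not need to know $\eps$, $\delta$ or $d$, and a new example
simply adds one voter. As written it calls $L$ once per example, but most of
these calls can be skipped. Keep $h_t=h_{t-1}$ whenever $h_{t-1}$ is correct on
the $t$th example, and call $L$ otherwise. This rule is itself a consistent
learner, so Theorem~\ref{thm:main} applies to it. Each classifier is then
weighted by the time it survives, as in the voted perceptron of \citet{fs99}.
The expected number of calls is $1+\sum_{t<m}\E[\er(h_t)]$, which is
$O(d\,\Log^2 m)$ by the classical guarantee behind \eqref{eq:classical}.

The class $\C$ entered the proof only through the number of labelings produced
by outputs of $L$. So $L$ may return consistent classifiers from any class of VC
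dimension $d'\ge1$, at the price of replacing $d$ by $d'$. Randomized choices of
$L$ are covered by conditioning on their internal randomness.

We have chosen brevity over constants throughout. The constant in
\eqref{eq:main} is smaller than the $10^7$ of \citet{rz26}, but much larger than
those of \citet{hanneke16} and \citet{acsz23}. The learner of \citet{rz26} also
has fewer voters than ours. The simplification claimed here is in the proof.

\appendix

\section{A Classical Lemma}
\label{app:sauer}

To keep the argument self-contained, we include the standard proof, in the form
due to \citet{pajor85}, of the lemma of \citet{sauer72} and \citet{shelah72}.

\begin{lemma}
For any $x_1,\ldots,x_r\in\X$, the set $\{(h(x_1),\ldots,h(x_r)):h\in\C\}$ has at
most $\sum_{i=0}^d\binom ri$ elements.
\end{lemma}

\begin{proof}
Say that $V\subseteq\{-1,+1\}^r$ shatters a set $I$ of coordinates if its
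projection to $I$ is all of $\{-1,+1\}^I$. The set in the statement shatters no
$I$ with $|I|>d$, so it suffices to show that every $V$ shatters at least $|V|$
sets. This is clear for $r=0$. For $r\ge1$, split $V$ into $V_+$ and $V_-$ by the
last coordinate. By induction, these shatter at least $|V_+|$ and $|V_-|$ subsets
of $\{1,\ldots,r-1\}$, respectively. If either part shatters $I$, then so does
$V$. If both do, then $V$ also shatters $I\cup\{r\}$. Hence $V$ shatters at least
$|V_+|+|V_-|$ sets.
\end{proof}

\end{document}
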